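\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\st}{\mathbf{a}}
\newcommand{\PG}{\textup{GBSM-G}\xspace}
\newcommand{\PB}{\textup{GBSM-B}\xspace}

\title{The approximation threshold of generalized budgeted\\ submodular maximization with group constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized budgeted submodular maximization problem of Cellinese, D'Angelo, Monaco and Velaj, one budget pays for opening bins and for associating elements with open bins. The profit is a monotone submodular function of the chosen elements. We determine how well the problem can be approximated when the elements are partitioned into groups and at most one element per group may be chosen. This extension contains the variant, left open by those authors, in which the profit of an element depends on its bin.

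Let $\rho(\beta)=1-\E[e^{-K/(N+1)}]$, where $K$ and $N$ are independent Poisson variables of mean $\beta$. For all fixed $\beta\ge1$ and $\epsilon>0$, it is NP-hard to obtain a fraction $\rho(\beta)+\epsilon$ of the optimum while spending at most $\beta$ times the budget. This holds already for coverage functions and unit bin costs. A randomized polynomial-time algorithm obtains $\rho(\beta)-\epsilon$ in expectation, for all monotone submodular functions and all costs. Hence, unless $\mathrm{NP}=\mathrm{RP}$, the threshold without extra budget is $\rho(1)=0.3526\ldots$, whereas the bound inherited from the problem without groups is $0.4685\ldots$. For the special case of bin-dependent profits we prove hardness $0.4463\ldots+\epsilon$, which leaves a gap.
\end{abstract}

\section{Introduction}

The ratio $1-\frac1e$ is the best possible for Maximum Coverage, unless $\mathrm{P}=\mathrm{NP}$~\cite{F98}, and it survives many generalizations of that problem. It can be attained when sets have costs~\cite{KMN99}, and when coverage is replaced by any monotone submodular function~\cite{S04}. Up to an arbitrarily small loss, it can be attained when a matroid constraint is added to the budget~\cite{CVZ10}. The same is true for Generalized Maximum Coverage~\cite{CK08}, where profits are additive, bins have opening costs, and both the cost and the profit of an element depend on its bin.

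The situation changes when opening costs meet a submodular objective. Cellinese, D'Angelo, Monaco and Velaj~\cite{CDMV18} call this combination the Generalized Budgeted submodular set function Maximization problem (GBSM). With a budget enlarged by a factor $\beta\geq 1$, they obtain the ratio $\frac12(1-e^{-\alpha\beta})$, where $\alpha=1-\frac1e-\epsilon$. This is about $0.234$ for $\beta=1$. They also observe that a result of Rubinstein, Seeman and Singer~\cite{RSS15} rules out ratios above $1-e^{-(1-1/e)}=0.4685\ldots$, unless $\mathrm{P}=\mathrm{NP}$. In their conclusion they ask what happens when the profit of an element depends on its bin, as it does in Generalized Maximum Coverage. We call this variant \PB.

In GBSM it does no harm if two open bins want the same element. In \PB they compete for it, since only one of the pairs formed by an element and a bin may be used. This is a group constraint in the sense of Chekuri and Kumar~\cite{CK04}. We therefore study GBSM with arbitrary group constraints, which we call \PG: the elements are partitioned into groups, and a solution contains at most one element of each group. In the seeding application of~\cite{CDMV18}, a group can list the alternative offers that might be made to one user, through the same neighbor or through different ones.

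\subsection{Our results}

Write $\chi(t)=1-e^{-t}$, and let $K$ and $N$ be independent Poisson variables of mean $\beta$. Define
\begin{equation}\label{eq:rho}
\rho(\beta)=1-\E\Bigl[e^{-K/(N+1)}\Bigr]=\E\Bigl[\chi\Bigl(\beta\,\chi\Bigl(\frac1{N+1}\Bigr)\Bigr)\Bigr].
\end{equation}
The second expression comes from averaging over $K$. The function $\rho$ is continuous, with $\rho(1)=0.35265\ldots$ and $\rho(2)=0.4669\ldots$. Throughout, $\beta\ge1$ and $\epsilon>0$ are constants.

In Sections~\ref{sec:hard} and~\ref{sec:stars} we prove that it is NP-hard to approximate \PG within $\rho(\beta)+\epsilon$ using $\beta$ times the budget (Theorem~\ref{th:hard}). Thus even a doubled budget is not enough to reach $0.4685$. In Sections~\ref{sec:round}--\ref{sec:bi} we give a randomized algorithm with expected ratio $\rho(\beta)-\epsilon$ (Theorem~\ref{th:alg}). Unless $\mathrm{NP}=\mathrm{RP}$, these results determine the whole trade-off between profit and extra budget. In particular, the ratio $1-\frac1e-\epsilon$ needs a budget factor $\Theta(1/\epsilon)$ (Corollary~\ref{cor:rate}).

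Formula~\eqref{eq:rho} combines three losses: in choosing the bins, in sharing the groups among the open bins, and in choosing the elements inside a bin. Three nested losses of the usual kind would give $\chi(\chi(\chi(1)))=0.374\ldots$. The threshold is lower because the competition can be correlated with the objective. In our instances, a point to be covered is within reach of $K$ open bins, and all of them face the \emph{same} $N$ competitors.

The algorithm applies to \PB as a special case. A simpler version of the reduction shows that \PB is NP-hard to approximate within $0.4463\ldots+\epsilon$ (Theorem~\ref{th:bin}). We do not close the gap for this special case. Our lower bounds rely on competition between bins and say nothing new about GBSM itself.

\subsection{Related work}

To our knowledge, the bound of~\cite{RSS15} was the strongest one available for \PG and \PB. Two-stage submodular maximization~\cite{BMKS16,SZKK17} has a similar form, but its objective is a sum of functions on disjoint ground sets, and each bin contributes one element to each of them. Submodular functions on element--bin pairs also appear in the assignment problem posed in~\cite{FKNRS20}, which has bin capacities and no opening costs.

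Our reduction uses Feige's partition systems~\cite{F98}, attached to a label cover instance in the manner of Moshkovitz~\cite{M15}. Hiding a variable among random ones, as in Section~\ref{sec:stars}, is an idea used in fortification~\cite{M14}. Nested covering gadgets occur in~\cite{HK03,KS12,RSS15}, and thresholds given by Poisson expectations are known for concave coverage~\cite{BFF21}. What we add is the gadget that ties the groups to the points.

Our rounding is a form of fair contention resolution~\cite{FV10} with Poisson multiplicities, as in~\cite{BZ22}. Its analysis extends the correlation argument of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ14} so that it uses the whole distribution of a bin's share, and not only its mean. The fractional solution is found by combining the Poisson-process argument of~\cite{CCPV07} with non-oblivious search~\cite{FW14,ZDCHY22}. The budget is enforced by partial enumeration, following~\cite{KST13}.

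\section{Preliminaries}\label{sec:prelim}

An instance of \PG has a set $S$ of bins, a set $X$ of elements partitioned into groups, and a budget $k$. Opening bin $s$ costs $c(s)\ge0$, and associating $x$ with $s$ costs $c(s,x)\in[0,\infty]$. A monotone submodular function $f:2^X\to\mathbb{R}_{\ge0}$ is given by a value oracle. A \emph{solution} is a pair $(S',X')$, possibly empty, in which $X'$ has at most one element of each group. Its cost is
\[
c(S',X')=\sum_{s\in S'}c(s)+\sum_{x\in X'}\min_{s\in S'}c(s,x),
\]
and its value is $f(X')$. We write $\OPT$ for the largest value of a solution of cost at most $k$. An $[r,\beta]$-approximation always returns a solution of cost at most $\beta k$, and its expected value is at least $r\cdot\OPT$. We abbreviate $f(R\cup T)-f(R)$ to $f(T\mid R)$.

We may replace each element by one copy for each bin at finite cost, keep the copies in the same group, and let $f$ ignore repetitions. Hence we assume that every element $x$ belongs to a single bin $s(x)$, at cost $c(x)$. We write $X_s$ for the set of elements of bin $s$.

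In \PB the function $f$ is monotone and submodular on $S\times X$, each element is associated with at most one open bin, and we pay for the open bins and the pairs used. Taking the pairs as elements and the sets $S\times\{x\}$ as groups gives an instance of \PG.

The reduction starts from the following object. Let $A$ be a set of \emph{variables}, and let $\Gamma$ and $\Sigma$ be alphabets. A \emph{literal} is a pair in $A\times\Gamma$. The \emph{density} of a set $W$ of literals is $|W|/|A|$. A \emph{star} $\st$ of degree $D$ consists of distinct variables $a_1,\dots,a_D$ and maps $\pi_1,\dots,\pi_D:\Gamma\to\Sigma$. The literal $(a_j,\sigma)$ \emph{lies in} $\st$, with \emph{position} $j$ and \emph{label} $\pi_j(\sigma)$. A \emph{table} for $\st$ is a map $u:\Sigma\to\{1,\dots,D\}$. A literal \emph{matches} $u$ if it lies in $\st$ and $u$ sends its label to its position.

A star is \emph{good} for a set $W$ of density $\theta$ if at most $(\theta+\eta)D$ literals of $W$ lie in it, and any two of them with different positions have different labels. Here $\eta\in(0,\frac12]$ is a parameter. A $(\beta,\eta)$-\emph{star system} is an explicitly given distribution on stars whose degrees satisfy $1/\eta\le D\le|\Sigma|/(\beta+1)$. The system is
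\begin{itemize}
\item \emph{consistent} if there is a set $W^*$ with exactly one literal per variable such that, in each star, all literals of $W^*$ that lie in it have the same label;
\item \emph{scattered} if, for every $W$ of density at most $\beta$, a random star is good for $W$ with probability at least $1-\eta$.
\end{itemize}

\section{Hardness of approximation}\label{sec:hard}

This section turns a star system into an instance of \PG. We rely on the following lemma, whose proof is given in Section~\ref{sec:stars}.

\begin{lemma}\label{lem:stars}
For all fixed $\beta\ge1$ and $\eta\in(0,\frac12]$, it is NP-hard to distinguish consistent from scattered $(\beta,\eta)$-star systems with alphabets of constant size.
\end{lemma}

The bins are the literals. Each costs $1$, and the budget is $k=|A|$. There is an element $(\st,u,s,s')$ for each star $\st$ of the system, each table $u$ for $\st$, each literal $s$ that matches $u$, and each literal $s'=(a',\sigma')$. It belongs to bin $s$, at cost $0$, and to the group indexed by $(\st,u,a')$.

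A random \emph{point} $(\st,\st',u,v,w)$ consists of two stars $\st,\st'$ drawn from the system, two uniform tables $u,v$ for $\st$, and a uniform table $w_\tau$ for $\st'$ for every $\tau\in\Sigma$. All these choices are made independently. Consider an element $(\st,\tilde u,s,s')$ with the same first star, and let $\tau$ be the label of $s$ in $\st$. The element \emph{covers} the point if
\begin{enumerate}
\item[(i)] $s$ matches $v$;
\item[(ii)] $\tilde u$ agrees with $u$ on $\Sigma\setminus\{\tau\}$; and
\item[(iii)] $s'$ matches $w_\tau$.
\end{enumerate}
Let $f(X')$ be the probability that some element of $X'$ covers the random point. This is a weighted coverage function. The instance has polynomial size, because the alphabets and degrees are bounded.

Condition (ii) is the key. Bins with different labels reach a point through groups whose tables are all almost equal to $u$, so they meet the same competitors. Changing one entry of $u$ is nevertheless enough to give the group to the intended bin.

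\begin{lemma}\label{lem:yes}
If the system is consistent, then some solution has cost $k$ and value $1$.
\end{lemma}
\begin{proof}
If the literals of $W^*$ have label $\tau$ in a star, then a table $u$ for that star is matched by exactly one of them, namely the one in position $u(\tau)$. Open the bins in $W^*$ and choose all elements $(\st,u,s,s')$ with $s,s'\in W^*$. This takes one element from each group.

Given a point, let $s\in W^*$ match $v$, with label $\tau$. Obtain $\tilde u$ from $u$ by setting $\tilde u(\tau)=v(\tau)$, and let $s'\in W^*$ match $w_\tau$. The element $(\st,\tilde u,s,s')$ was chosen, and it covers the point.
\end{proof}

\begin{lemma}\label{lem:no}
If the system is scattered, then every solution of cost at most $\beta k$ has value at most
$\max_{\beta\le\lambda\le\beta+\eta}\rho(\lambda)+(6\beta+6)\eta$.
\end{lemma}
\begin{proof}
The function $\chi$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$. For $D\ge1/\eta$ and $p_i\in[0,1]$ we have
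\begin{equation}\label{eq:prod}
1-\prod_i\Bigl(1-\frac{p_i}{D}\Bigr)\le\chi\Bigl(\frac{\sum_ip_i}{D-1}\Bigr)\le\frac{D}{D-1}\,\chi\Bigl(\frac{\sum_ip_i}{D}\Bigr)\le\chi\Bigl(\frac{\sum_ip_i}{D}\Bigr)+2\eta.
\end{equation}
Let $W$ have density $\theta\le1$. In a star that is good for $W$, the literals of $W$ have at most $(\theta+\eta)D$ labels, and each of these labels has a single position. Applying~\eqref{eq:prod}, and adding $\eta$ for the other stars, gives
\begin{equation}\label{eq:inner}
\Pr[\text{some literal of $W$ matches a uniform table of a random star}]\le\chi(\theta)+4\eta.
\end{equation}

Now let $(S',X')$ be a solution of cost at most $\beta k$. Then $S'$ has density at most $\beta$. Condition on a first star $\st$ that is good for $S'$, and let $D$ be its degree. Let $P$ be the set of labels of the open bins that lie in $\st$. Each $\tau\in P$ has a single position $j(\tau)$. Add other labels to $P$, with arbitrary positions, until $|P|=m:=\lfloor(\beta+\eta)D\rfloor$. Then $\lambda:=m/D$ lies in $[\beta,\beta+\eta]$.

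For a table $\tilde u$ and $\tau\in P$, let $W(\tilde u,\tau)$ be the set of literals $s'$ such that $(\st,\tilde u,s,s')\in X'$ for some $s$ with label $\tau$. Let $\theta(\tilde u,\tau)$ be its density. There are $|A|$ groups with star $\st$ and table $\tilde u$, so
\begin{equation}\label{eq:share}
\sum_{\tau\in P}\theta(\tilde u,\tau)\le1\qquad\text{for every }\tilde u.
\end{equation}

For a table $u$, let $u^\tau$ be obtained by setting the entry at $\tau$ to $j(\tau)$. Let $J(u)=\{\tau\in P: u(\tau)=j(\tau)\}$. The point is covered only if, for some $\tau\in P$, we have $v(\tau)=j(\tau)$ and some literal of $W(u^\tau,\tau)$ matches $w_\tau$. Given $u$ and $\st'$, these $m$ events are independent. Write their probabilities as $p_\tau/D$. By~\eqref{eq:inner}, the average of $p_\tau$ over $\st'$ is at most $\chi(\theta(u^\tau,\tau))+4\eta$. By~\eqref{eq:prod} and Jensen's inequality, the probability of coverage given $u$ is at most
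\begin{equation}\label{eq:givenu}
\chi\Bigl(\frac1D\sum_{\tau\in P\setminus J(u)}\chi\bigl(\theta(u^\tau,\tau)\bigr)\Bigr)+\frac{|J(u)|}{D}+(4\lambda+2)\eta.
\end{equation}

Condition on $|J(u)|=n<m$, and draw $\tau$ uniformly from $P\setminus J(u)$. The map $(u,\tau)\mapsto(u^\tau,\tau)$ is $(D-1)$-to-one onto the pairs $(\tilde u,\tau)$ with $|J(\tilde u)|=n+1$ and $\tau\in J(\tilde u)$. Hence, given $u^\tau$, the label $\tau$ is uniform in a set of size $n+1$. By~\eqref{eq:share},
\[
\E\bigl[\theta(u^\tau,\tau)\bigm| |J(u)|=n\bigr]\le\frac1{n+1}.
\]
Two more applications of Jensen's inequality bound the conditional expectation of the first term of~\eqref{eq:givenu} by $\chi(\lambda\chi(\frac1{n+1}))$. For $n=m$ this bound is trivial.

Finally, $|J(u)|$ is binomial with parameters $m$ and $1/D$. Its total variation distance from $\Poi(\lambda)$ is at most $m/D^2\le\lambda\eta$~\cite{L60}, and $\E|J(u)|/D\le\lambda\eta$. So~\eqref{eq:givenu} has expectation at most $\rho(\lambda)+(6\lambda+2)\eta$. The first stars that are not good for $S'$ add at most $\eta$.
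\end{proof}

Choosing $\eta$ small enough in Lemmas~\ref{lem:stars}--\ref{lem:no}, and using the continuity of $\rho$, we obtain the main lower bound.

\begin{theorem}\label{th:hard}
Fix $\beta\ge1$ and $\epsilon>0$. It is NP-hard to distinguish instances of \PG with $\OPT=f(X)=1$ from instances in which every solution of cost at most $\beta k$ has value at most $\rho(\beta)+\epsilon$. This holds when $f$ is an explicit weighted coverage function, every bin costs $1$, and every element belongs to one bin at cost $0$.
\end{theorem}

Applied with $\epsilon/2$, the theorem shows that a polynomial-time $[\rho(\beta)+\epsilon,\beta]$-approximation implies $\mathrm{P}=\mathrm{NP}$ if it is deterministic, and $\mathrm{NP}=\mathrm{RP}$ if it is randomized.

In the instances above, a bin has many elements in one group. Removing the inner level of the construction gives bin-dependent profits.

\begin{theorem}\label{th:bin}
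Fix $\beta\ge1$ and $\epsilon>0$, and let $N\sim\Poi(\beta)$. It is NP-hard to distinguish instances of \PB with $\OPT=1$ from instances in which every solution of cost at most $\beta k$ has value at most $\E[\chi(\frac{\beta}{N+1})]+\epsilon$. For $\beta=1$ this expectation is $0.4463\ldots$.
\end{theorem}
\begin{proof}
Keep the bins and the budget. The elements are now the pairs $(\st,\tilde u)$, all associations cost $0$, and the points are the triples $(\st,u,v)$. Associating $(\st,\tilde u)$ with $s$ covers $(\st,u,v)$ if $s$ matches $\tilde u$ and conditions (i) and (ii) hold. The proof of Lemma~\ref{lem:yes} applies with $s'$ omitted.

In the proof of Lemma~\ref{lem:no}, set $\theta(\tilde u,\tau)=1$ if $(\st,\tilde u)$ is associated with a matching bin of label $\tau$, and $\theta(\tilde u,\tau)=0$ otherwise. Then~\eqref{eq:share} holds and $p_\tau=\theta(u^\tau,\tau)$. Thus~\eqref{eq:givenu} and the rest of that proof hold with the inner $\chi$ replaced by the identity.
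\end{proof}

\section{Computing a star system}\label{sec:stars}

We now prove Lemma~\ref{lem:stars}. A label cover instance is a biregular bipartite graph with sides $A_0$ and $B$, together with a map $\pi_e:\Gamma_0\to\Sigma$ for each edge $e$. An assignment gives values in $\Gamma_0$ to $A_0$ and values in $\Sigma$ to $B$. It satisfies $e=(a,b)$ if $\pi_e$ sends the value of $a$ to that of $b$. For every $\gamma>0$ there are alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\gamma$ can~\cite{ALMSS98,R98,F98}.

A good star must not contain too many literals. To ensure this, we hide each vertex in a long random tuple and choose the degree at random among many scales.

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
Put $Q=\lceil44\beta/\eta^3\rceil$, $M=Q^{2Q}$ and $\gamma=\eta/(4M^4Q^2)$. We may assume that $|A_0|\ge2$ and, by adding unused labels, that $|\Sigma|\ge(\beta+1)M$. Let $A=A_0^M$ and $\Gamma=\Gamma_0^M$.

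Choose $D$ uniformly from $\{Q^2,Q^4,\dots,Q^{2Q}\}$ and $b$ uniformly from $B$. Independently for $j=1,\dots,D$, choose a uniform edge $e=(a,b)$ at $b$ and a uniform index $i\le M$. Let $a_j$ have $a$ in coordinate $i$ and independent uniform vertices of $A_0$ elsewhere, and let $\pi_j(\sigma)=\pi_e(\sigma_i)$. Given $D$, each $a_j$ is uniform in $A$. Two of the $a_j$ coincide with probability at most $M^22^{-M}\le\frac12$. Our system is this distribution conditioned on the $a_j$ being distinct. It can be listed in polynomial time.

An assignment that satisfies all edges, applied to each coordinate, shows that the system is consistent. Suppose instead that at most a fraction $\gamma$ of the edges can be satisfied. Fix $W$ of density $\theta\le\beta$, and let $g(a)$ be the number of literals of $W$ on variable $a$. It suffices to show that, before conditioning, the requirements for a good star fail with probability at most $\eta/2$.

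Given $D$, write $g=g_1+g_2+g_3$, where the three parts keep the values in $[0,D/Q]$, in $(D/Q,DQ]$ and in $(DQ,\infty)$, respectively.

\emph{Large values.} By Markov's inequality and a union bound, some $g_3(a_j)$ is nonzero with probability at most $\beta/Q$.

\emph{Intermediate values.} The intervals $(D/Q,DQ]$ are disjoint for the $Q$ choices of $D$. Hence $\frac1D\sum_jg_2(a_j)$ has expectation at most $\beta/Q$, and it exceeds $\eta/2$ with probability at most $2\beta/(\eta Q)$.

\emph{Small values.} Fix $D$. Then $\Var g_1\le\beta D/Q$. Let $h_i$ be the conditional expectation of $g_1$ given coordinate $i$. Since the coordinates are independent, $\sum_i\Var h_i\le\Var g_1$. For $j\ne j'$, the covariance of $g_1(a_j)$ and $g_1(a_{j'})$ equals $\Var(\E[g_1(a_j)\mid b])$. By Jensen's inequality this is at most $\frac1M\sum_i\Var h_i$. Therefore
\[
\Var\Bigl(\frac1D\sum_jg_1(a_j)\Bigr)\le\Bigl(\frac1D+\frac1M\Bigr)\frac{\beta D}{Q}\le\frac{2\beta}Q.
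\]
By Chebyshev's inequality, this average exceeds $\theta+\eta/2$ with probability at most $8\beta/(\eta^2Q)$.

\emph{Equal labels.} Fix $D$ and $j\ne j'$. Let $p$ be the probability that $g(a_j),g(a_{j'})\le MQ$ and that two literals of $W$ in positions $j$ and $j'$ have the same label. We build a random assignment. Each $a\in A_0$ places itself at a random coordinate of a random tuple, picks a uniform literal of $W$ on that tuple, and takes the value at its own coordinate. If there is no such literal, it takes any value. Each $b\in B$ picks a random incident edge, runs this procedure independently for the other endpoint, and takes the image of the result. A random edge is satisfied with probability at least $p/(MQ)^2$, so $p\le(MQ)^2\gamma$.

If none of these events occurs, both requirements hold. Their total probability is at most $11\beta/(\eta^2Q)+M^4Q^2\gamma\le\eta/2$.
\end{proof}

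\section{Rounding algorithm}\label{sec:round}

We turn to the matching algorithm. In this section and the next we assume $f(\emptyset)=0$, fix a constant rate $\lambda>0$, and disregard costs. The budget is handled in Section~\ref{sec:bi}.

A \emph{fractional solution} is a pair $p=(y,z)\in[0,1]^S\times[0,1]^X$ such that
\[
\sum_{x\in X_s\cap G}z_x\le y_s\quad\text{and}\quad\sum_{x\in G}z_x\le1\qquad\text{for every bin $s$ and group $G$.}
\]
Let $q_x=z_x/y_{s(x)}$, with $0/0=0$. Algorithm~\ref{alg:round} rounds $p$, making all its random choices independently.

\begin{algorithm}[ht]
\KwIn{a fractional solution $(y,z)$ and a rate $\lambda$}
\lForEach{\rm bin $s$}{create $\Poi(\lambda y_s)$ copies of $s$}
\ForEach{\rm copy of a bin $s$ and each group $G$}{propose at most one element of $X_s\cap G$, each $x$ with probability $q_x$\;}
\lForEach{\rm group with a proposal}{select one of its proposals uniformly}
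\Return the set $X'$ of selected elements, together with their bins\;
\caption{Propose and Select}\label{alg:round}
\end{algorithm}

We compare the output with random sets that ignore the groups. Let $T_s(t)$ contain each $x\in X_s$ independently with probability $1-e^{-tq_x}$. Let $R(\mu,t)$ be the union, over all bins $s$, of $\Poi(\mu y_s)$ independent samples of $T_s(t)$. With an independent $N\sim\Poi(\lambda)$, put
\[
H(p)=\E\Bigl[f\Bigl(R\Bigl(\lambda,\frac1{N+1}\Bigr)\Bigr)\Bigr].
\]
The analysis uses the following standard fact twice.

\begin{lemma}\label{lem:one}
Let $g$ be monotone and submodular, and let the random sets $Z,Z'$ be independent of the random set $R$. If $|Z|\le1$ always and $\Pr[x\in Z']\le\Pr[x\in Z]$ for all $x$, then $\E g(R\cup Z')\le\E g(R\cup Z)$.
\end{lemma}
\begin{proof}
We have $g(Z'\mid R)\le\sum_{x\in Z'}g(x\mid R)$, with equality for $Z$ in place of $Z'$. All terms are nonnegative.
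\end{proof}

\begin{theorem}\label{th:round}
Algorithm~\ref{alg:round} satisfies $\E f(X')\ge H(p)$.
\end{theorem}
\begin{proof}
The \emph{type} of a copy is the pair $(s,C)$, where $s$ is its bin and $C$ is the set of groups in which it makes a proposal. Let $\Omega$ record the number of copies of each type. Its entries are independent Poisson variables, whose means we denote by $\omega_{s,C}$. A \emph{claim} is a copy together with a group in which it makes a proposal. The number $N_G$ of claims on $G$ is determined by $\Omega$, and it is Poisson with mean $\lambda\sum_{x\in G}z_x\le\lambda$.

Given $\Omega$, the elements proposed by the claims are independent, and the distribution of each depends only on its bin and group. For a set $I$ of claims, let $\varphi_\Omega(I)$ be the conditional expectation of $f$ on the elements they propose. This function is monotone and submodular. Let $\Phi_\Omega$ be its multilinear extension: $\Phi_\Omega(\theta)$ is the expectation of $\varphi_\Omega$ when each claim $\kappa$ is kept independently with probability $\theta_\kappa$. Its partial derivatives are nonnegative and nonincreasing in $\theta$.

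Set $\theta_\kappa=1/N_G$ for each claim $\kappa$ on $G$. Apply Lemma~\ref{lem:one} to one group at a time, and then integrate along the path $t\mapsto\min(\theta,t\mathbf 1)$. This gives
\begin{equation}\label{eq:path}
\E[f(X')\mid\Omega]\ \ge\ \Phi_\Omega(\theta)\ \ge\ \int_0^1\sum_{\kappa:\,\theta_\kappa>t}\partial_\kappa\Phi_\Omega(t\mathbf 1)\,dt.
\end{equation}

Add one copy of type $(s,C)$ to $\Omega$, and let $\Delta_{s,C,G}(t,\Omega)$ be the partial derivative at $t\mathbf 1$ with respect to its claim on $G\in C$. A Poisson variable $Y$ satisfies $\E[Y\psi(Y-1)]=\E[Y]\,\E[\psi(Y)]$ for every bounded $\psi$. Hence the integrand in~\eqref{eq:path} has expectation
\begin{equation}\label{eq:mecke}
\sum_{(s,C)}\omega_{s,C}\sum_{G\in C}\E\Bigl[\mathbf 1\Bigl\{\frac1{N_G+1}>t\Bigr\}\,\Delta_{s,C,G}(t,\Omega)\Bigr].
\end{equation}
Let $\Psi(t)=\E\,\Phi_\Omega(t\mathbf 1)$. By the same identity, removing the indicators from~\eqref{eq:mecke} gives $\Psi'(t)$.

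Both factors inside the expectation in~\eqref{eq:mecke} are nonincreasing in $\Omega$, the second by submodularity. Harris' inequality~\cite{H60} states that two bounded nonincreasing functions of independent variables have nonnegative covariance. Moreover, $N_G$ is stochastically dominated by $N$. So~\eqref{eq:mecke} is at least $\Pr[\frac1{N+1}>t]\,\Psi'(t)$. Integrating, and using $\Psi(0)=0$, we get
\[
\E f(X')\ge\E\Bigl[\Psi\Bigl(\frac1{N+1}\Bigr)\Bigr].
\]

Finally, $\Psi(t)$ is the expected value of the proposed elements when each proposal is kept independently with probability $t$. In that experiment, a copy of $s$ contributes at most one element of $X_s\cap G$, and contributes $x$ with probability $tq_x\ge1-e^{-tq_x}$. Applying Lemma~\ref{lem:one} to each copy and group in turn gives $\Psi(t)\ge\E f(R(\lambda,t))$.
\end{proof}

\section{Computing a fractional solution}\label{sec:frac}

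Next we find a fractional solution $p$ for which $H(p)$ is large. For $R\subseteq X$ and a family $T=(T_s)_{s\in S}$ with $T_s\subseteq X_s$, define the affine function
\[
\ell_{R,T}(y,z)=f(R)+\sum_{s\in S}y_s\,f(T_s\mid R)+\sum_{x\in X}z_x\,f(x\mid R\cup T_{s(x)}).
\]
Let $(S^*,O)$ be a solution in which $S^*$ contains the bins of all elements of $O$, and let $p^*$ be its incidence vector. Monotonicity and submodularity give
\begin{equation}\label{eq:valid}
f(O)\le f(R)+\sum_{s\in S^*}f(O\cap X_s\mid R)\le\ell_{R,T}(p^*).
\end{equation}
The next lemma expresses $H(p)$ as an average of these functions. As usual, we ignore the exponentially small errors caused by finite precision and by truncating sampling procedures.

\begin{lemma}\label{lem:linear}
Given a fractional solution $p$, one can sample $(R,T)$ in polynomial time so that $\rho(\lambda)\,\E\,\ell_{R,T}(p)=H(p)$.
\end{lemma}
\begin{proof}
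Fix $t\in(0,1]$. For $\mu\in[0,\lambda]$ and $\nu\in[0,t]$, draw $R=R(\mu,t)$ and the sets $T_s=T_s(\nu)$ independently. Put $h(\mu)=\E f(R)$ and $g_s(\mu,\nu)=\E f(T_s\mid R)$. Both kinds of random sets grow by Poisson arrivals, so
\[
h'(\mu)=\sum_sy_s\,g_s(\mu,t),\qquad
\partial_\nu g_s(\mu,\nu)=\sum_{x\in X_s}q_x\,\E f(x\mid R\cup T_s).
\]
Consequently $\E\,\ell_{R,T}(p)=h+\sum_sy_s(g_s+\partial_\nu g_s)$. Since $g_s(\mu,0)=0$,
\[
\int_0^te^{\nu-t}\,\E\,\ell_{R,T}(p)\,d\nu=\chi(t)\,h(\mu)+h'(\mu).
\]
Since $h(0)=0$, a second integration gives
\[
\int_0^\lambda\!\!\int_0^te^{\chi(t)(\mu-\lambda)}e^{\nu-t}\,\E\,\ell_{R,T}(p)\,d\nu\,d\mu=h(\lambda)=\E f(R(\lambda,t)).
\]
The weight $e^{\chi(t)(\mu-\lambda)}e^{\nu-t}$ has integral $\chi(\lambda\chi(t))$. Averaging over $t=\frac1{N+1}$ gives a measure on triples $(t,\mu,\nu)$ of total mass $\rho(\lambda)$, against which $\E\,\ell_{R,T}(p)$ integrates to $H(p)$.

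To sample from the normalized measure, draw $N$, draw $\mu$ and $\nu$ uniformly, and accept with probability $t$ times the weight. Each trial succeeds with constant probability $\rho(\lambda)/\lambda$.
\end{proof}

\begin{theorem}\label{th:frac}
Let $\mathcal P$ be a polytope of fractional solutions, given by linear inequalities, that contains $p^*$. For every fixed $\eta>0$, one can compute in polynomial time a random $p\in\mathcal P$ with
\[
\E H(p)\ge\rho(\lambda)f(O)-\eta\max_{x\in X}f(\{x\}).
\]
\end{theorem}
\begin{proof}
Start from any $p_1\in\mathcal P$. In round $i=1,\dots,I$, sample a function $\ell_i$ by applying Lemma~\ref{lem:linear} to $p_i$. Obtain $p_{i+1}$ by a gradient ascent step for $\ell_i$, followed by Euclidean projection onto $\mathcal P$. If $d_1$ bounds the diameter of $\mathcal P$ and $d_2$ bounds the gradient norms, then the step size $d_1/(d_2\sqrt I)$ guarantees
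\[
\sum_{i=1}^I\bigl(\ell_i(p^*)-\ell_i(p_i)\bigr)\le d_1d_2\sqrt I
\]
for every sequence of affine functions~\cite{Z03}. With $d=|S|+|X|$, we can take $d_1=\sqrt d$ and $d_2=\sqrt d\,|X|\max_xf(\{x\})$.

Set $I=\lceil(d|X|/\eta)^2\rceil$ and return $p_i$ for a uniform index $i$. By~\eqref{eq:valid}, $\ell_i(p^*)\ge f(O)$. By Lemma~\ref{lem:linear}, $\rho(\lambda)\,\E[\ell_i(p_i)\mid p_i]=H(p_i)$. The claim follows by taking expectations, since $\rho(\lambda)\le1$.
\end{proof}

\section{Bi-criterion approximation algorithm}\label{sec:bi}

It remains to respect the budget. We guess the few bins and elements that carry much of the optimal value. After that, the cost of the rounding is concentrated. The case $\beta=1$ of the next theorem uses no extra budget.

\begin{theorem}\label{th:alg}
For all fixed $\beta\ge1$ and $\epsilon>0$, there is a randomized polynomial-time $[\rho(\beta)-\epsilon,\beta]$-approximation for \PG.
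\end{theorem}
\begin{proof}
Let $\eta\in(0,\frac12]$ be a small constant, and put $\delta=\eta^4$ and $\lambda=(1-\eta)\beta$. Enumerate the solutions $(S_0,X_0)$ of cost at most $k$ with $|S_0|,|X_0|\le\delta^{-2}$. For each of them, form a residual instance with objective $f(\cdot\mid X_0)$ and budget $k'=k-c(S_0,X_0)$, as follows. Delete the groups that meet $X_0$. Replace each bin of $S_0$ by bins of cost $0$, one for each of its remaining elements. Then delete every element with $c(s(x))+c(x)>\delta k'$.

Let $\mathcal P$ consist of the fractional solutions of the residual instance that satisfy
\[
\sum_sc(s)y_s+\sum_xc(x)z_x\le k',\qquad
c(s)y_s+\sum_{x\in X_s}c(x)z_x\le\delta k'y_s\quad\text{for all }s.
\]
Compute $p$ by Theorem~\ref{th:frac} and run Algorithm~\ref{alg:round}. Let $Z$ be the total cost of all copies and all proposals. If $Z\le\beta k'$, add the output to $(S_0,X_0)$; otherwise keep only $(S_0,X_0)$. Either way, the result is a solution of cost at most $\beta k$. Return the best one found.

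\emph{The right guess.} Order the elements of an optimal solution, and let the weight of each be its marginal value with respect to the earlier ones. The weights sum to at most $\OPT$. By submodularity, removing a set of elements loses at most its weight. Let $X_0$ contain the optimal elements of weight above $\delta^2\OPT$. Let $S_0$ contain the bins whose optimal elements have total weight above $\delta^2\OPT$. This is one of the enumerated solutions.

In its residual instance, the optimal elements of any bin weigh at most $\delta^2\OPT$. At most $1/\delta$ of the bins used by the optimum cost more than $\delta k'$ together with their optimal elements. Removing these bins leaves a residual solution, with element set $O$, whose incidence vector lies in $\mathcal P$ and for which $f(X_0\cup O)\ge(1-\delta)\OPT$. Each residual element fits in the budget $k'$, so its residual value is at most $\OPT$. Theorems~\ref{th:round} and~\ref{th:frac} now give
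\begin{equation}\label{eq:value}
\E f(X_0\cup X')\ge f(X_0)+\rho(\lambda)f(O\mid X_0)-\eta\,\OPT\ge\bigl((1-\delta)\rho(\lambda)-\eta\bigr)\OPT.
\end{equation}

\emph{The loss from discarding the output.} If $k'=0$ then $Z=0$, so assume $k'>0$ and fix $p$. Let $Y_s$ be the cost of one copy of a bin $s$ with $y_s>0$, including its proposals. Then $\E Y_s\le\delta k'$, and $Y_s$ is a sum of independent terms in $[0,\delta k']$. Hence $\E Y_s^2\le2\delta k'\,\E Y_s$. Since $Z$ is a compound Poisson variable,
\[
\E Z\le\lambda k',\qquad\Var Z=\lambda\sum_sy_s\,\E Y_s^2\le2\delta\beta k'^2.
\]
It follows that $\Pr[Z>\beta k']\le2\eta^2$ and $\E Z^2\le2\beta^2k'^2$.

Sort $X'$ by bin, and cut it greedily into $r$ maximal consecutive runs of cost at most $k'$, where each run pays for its own bins. Every run but the last costs more than $(1-\delta)k'$, and each cut repeats at most $\delta k'$ of opening cost. Thus $(r-1)(1-2\delta)k'\le Z$. When $Z>\beta k'$, this gives $r\le3Z/k'$. Each run has residual value at most $\OPT$, so $f(X'\mid X_0)\le r\cdot\OPT$. By the Cauchy--Schwarz inequality, the expected value that we discard is at most
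\[
\frac{3\,\OPT}{k'}\sqrt{\E Z^2\cdot\Pr[Z>\beta k']}\le6\beta\eta\,\OPT.
\]
Together with~\eqref{eq:value}, the ratio is at least $(1-\eta^4)\rho((1-\eta)\beta)-(6\beta+1)\eta$. This tends to $\rho(\beta)$ as $\eta\to0$.
\end{proof}

The guarantee of~\cite{CDMV18} approaches its limit exponentially fast in $\beta$. With groups, the best possible guarantee converges much more slowly.

\begin{corollary}\label{cor:rate}
For $\beta\geq 1$ we have $\rho(\beta)=1-\frac1e-\Theta(1/\beta)$. Hence, unless $\mathrm{NP}=\mathrm{RP}$, the budget factor needed to guarantee the ratio $1-\frac1e-\epsilon$ for \PG in randomized polynomial time is $\Theta(1/\epsilon)$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
We have $\E[\frac1{N+1}]=(1-e^{-\beta})/\beta$. By Jensen's inequality,
\[
\rho(\beta)\le\chi\bigl(\beta\chi(1/\beta)\bigr)\le\chi\Bigl(1-\frac1{3\beta}\Bigr)\le1-\frac1e-\frac1{3e\beta}.
\]
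For the other direction let $Y=K/(N+1)$, so that $\rho(\beta)=\E\chi(Y)$ and $\E Y=1-e^{-\beta}$. The inequality
\[
\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}
\]
gives $\E Y^2\le(\beta^2+\beta)(\beta^{-2}+3\beta^{-3})$, and hence $\E(Y-1)^2=O(1/\beta)$. Now use $\chi(Y)\ge\chi(1)+(Y-1)/e-(Y-1)^2/2$. The second statement follows from Theorems~\ref{th:hard} and~\ref{th:alg}.
\end{proof}

\section{Conclusion}

Unless $\mathrm{NP}=\mathrm{RP}$, the approximation threshold of GBSM with group constraints is $\rho(\beta)$ for every fixed budget factor $\beta\geq1$. The worst case needs neither association costs nor a value oracle.

Two questions remain. For bin-dependent profits without extra budget, our results place the threshold between $0.3526\ldots$ and $0.4463\ldots$. The rounding does not exploit the fact that a bin then has only one element in each group, and we do not claim that either bound is tight. It is also open whether $\rho(\beta)$ can be attained when the groups are replaced by an arbitrary matroid. The lower bound carries over, but our rounding does not.

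\end{document}
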